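# The number of stable states in small neural circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fasoli, Cattani and Panzeri studied a fully connected firing-rate circuit with one homogeneous excitatory population, one homogeneous inhibitory population and no self-connections. They found symmetry-broken equilibria that mean-field theory misses. We ask how many equilibria of this circuit can be linearly stable at once. For their algebraic activation function, constant inputs, at least two excitatory neurons and $n$ inhibitory neurons, the maximum over all parameters is $n2^{n-1}(1+O(n^{-1/2}))$. There is a sharp threshold in the normalized inhibitory gain $g$. The value $n2^{n-1}$ can be reached whenever $g\ge2\sqrt{n-1}$, whereas for $1<g\le(2-\varepsilon)\sqrt n$, with $\varepsilon>0$ fixed, the maximum has order $\sqrt n\,2^n$.

We then drop homogeneity. With suitable asymmetric weights, $N$ neurons with algebraic, hyperbolic-tangent or saturating linear activation have at least $3^{N-O(\sqrt{N\log N})}$ stable equilibria. This holds with equal time constants if self-connections are allowed. With unequal time constants it holds without self-connections and under Dale's law. For the saturating linear activation the base 3 is optimal.

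## Author Summary

A sigmoidal neuron is often treated as a switch, which suggests that $n$ neurons hold at most $2^n$ persistent states. We show that the excitatory–inhibitory loop of a homogeneous circuit can also hold one inhibitory neuron half on. With suitable weights it does so whichever neuron is chosen and whatever the binary pattern of the others. We prove that a large homogeneous circuit can do essentially no better, and we find how much inhibition is needed. In a heterogeneous network the same mechanism can hold about a third of the neurons half on, so that almost every neuron stores a ternary digit.

## 1 Introduction

Fasoli, Cattani and Panzeri [1] analyzed a finite circuit of excitatory and inhibitory rate neurons, identical within each population. They showed that strong mutual inhibition produces branching points, at which the inhibitory potentials separate. Their bifurcation diagrams, for two and four inhibitory neurons, raise a quantitative question: how many stable states can this finite-size effect create?

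Several related results are known. Barreiro, Kutz and Shlizerman [2] and Parker and Barreiro [3] studied the branches of a balanced circuit with the same symmetry. For the weights used in [3], the numerical evidence is that equilibria with more than two inhibitory clusters are unstable. Salman, Bick and Krischer [4] treated identical bistable units under a global constraint. There an equilibrium has at most three clusters, and a stable one has at most one unit on the middle branch. We use the same elementary classification. Binary patterns sustained by uniform inhibition are the basis of $k$-winners-take-all networks [5]. For general sigmoidal networks, the standard multistability theorem gives $3^N$ equilibria, of which $2^N$ are stable [6].

We determine the maximal number of stable equilibria of the circuit of [1] to leading order, and locate the gain at which it becomes attainable. We then show that, with freely chosen weights, the exponential rate $3^N$ can be reached by stable equilibria alone.

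The constructions use two known ideas. A washout filter changes the stability of equilibria without moving them, and an unstable filter can stabilize a saddle [7, 8]. A hierarchy of time scales can stabilize a matrix one pivot at a time [9]. The difficulty here is that a single small controller, itself made of neurons, must stabilize exponentially many equilibria together.

Sec. 2 describes the model. Sec. 3 states the results, explains the mechanism (SubSec. 3.1), classifies the equilibria (SubSec. 3.2) and derives the constraints imposed by stability (SubSec. 3.3). The two gain regimes are treated in SubSecs. 3.4 and 3.5, and heterogeneous networks in SubSec. 3.6. Sec. 4 discusses the scope of the results.

## 2 Materials and Methods

In the variables $x_i=\Lambda_i(V_i-V_i^T)/2$, the general network of [1] becomes

$$\tau_i\dot x_i=-x_i+\sum_{j=1}^N W_{ij}\varphi(x_j)+I_i,\qquad \varphi(x)=\frac{x}{\sqrt{1+x^2}}.\tag{1}$$

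The inputs are constant, and $W_{ij}$ has the sign of the synaptic weight $J_{ij}$. A matrix or polynomial is *Hurwitz* if all its eigenvalues or roots have negative real part. An equilibrium is *stable* if its Jacobian is Hurwitz.

The *homogeneous circuit* has $N_E\ge2$ excitatory neurons and $n=N_I\ge2$ inhibitory neurons. It is fully connected with $W_{ii}=0$, and its parameters depend only on the populations. At an equilibrium the excitatory potentials $u_i$ coincide, because $u_i+W_{EE}\varphi(u_i)$ is independent of $i$ and $W_{EE}>0$. For the same reason, perturbations that separate them have a negative eigenvalue. Measuring time in units of $\tau_I$, it therefore suffices to count the stable equilibria of

$$\begin{aligned}\tau\dot u&=-u+a\varphi(u)-cS+I_E,\\ \dot x_i&=-x_i+g\varphi(x_i)-gS+d\varphi(u)+I_I,\qquad S=\sum_{j=1}^n\varphi(x_j).\end{aligned}\tag{2}$$

Here $a,c,d,\tau>0$ and $I_E,I_I\in\mathbb R$ are arbitrary. In the notation of [1], the inhibitory gain is

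$$g=\frac{\tau_I|J_{II}|\nu_I^{\max}\Lambda_I}{4(N-1)}.$$

Let $\mathcal N(n,g)$ be the largest number of stable equilibria of (2) as the other parameters vary. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants unless stated otherwise.

We use three standard facts.

* **Uniform finiteness** [10, Ch. 3]. The fibers of a fixed semialgebraic set have a bounded number of connected components. The function $\varphi$ is semialgebraic. We treat $n$ and the cluster sizes as real parameters, so the resulting bounds do not depend on them.
* **Two time scales** [11, Ch. 2]. If $A_{11}$ and $A_{22}-A_{21}A_{11}^{-1}A_{12}$ are Hurwitz, then so is $\begin{pmatrix}A_{11}&A_{12}\\ \omega A_{21}&\omega A_{22}\end{pmatrix}$ for all sufficiently small $\omega>0$.
* **Persistence.** Finitely many stable equilibria persist and remain stable under perturbations that are $C^1$-small near them. We apply this to $\varphi(\eta z)/\eta$, which tends to $z$ in $C^1$ on bounded sets as $\eta\to0$.

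## 3 Results

**Theorem 1.** *Consider the homogeneous circuit with the algebraic activation function, $N_E\ge2$ and $n\ge2$.*

**(a)** *If $g\le1$, then $\mathcal N(n,g)\le C$.*

**(b)** *For each $\varepsilon\in(0,2)$ there is a constant $C_\varepsilon$ such that, if $1<g\le(2-\varepsilon)\sqrt n$, then*
$$n\binom{n-1}{\lfloor (n-1)/2\rfloor}\le\mathcal N(n,g)\le C_\varepsilon\sqrt n\,2^n.$$

**(c)** *If $g\ge2\sqrt{n-1}$, then*
$$n2^{n-1}\le\mathcal N(n,g)\le n2^{n-1}+C\sqrt n\,2^n.$$
*The upper bound holds for every $g>0$.*

**(d)** *For every choice of parameters, all but at most $C\sqrt n\,2^n$ stable equilibria satisfy $a\varphi'(u)>1$.*

The lower bound in (b) is asymptotic to $\sqrt{n/2\pi}\;2^n$. The condition in (d) says that the excitatory population would be unstable if inhibition were frozen. This is the inhibition-stabilized regime of [12].

For the second result, call $\varphi$ *admissible* if it is odd, continuous and nondecreasing, is $C^1$ near $0$ and outside a bounded interval, and satisfies
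$$\varphi'(0)=1,\qquad \lim_{x\to\infty}\varphi(x)=1,\qquad \lim_{x\to\infty}x\varphi'(x)=0.$$
Examples are the algebraic function, $\tanh$, and the saturating linear function $\max(-1,\min(1,x))$.

**Theorem 2.** *For every admissible $\varphi$ and every $N\ge2$, some network of the form (1) has at least $3^{N-C\sqrt{N\log N}}$ stable equilibria. It can be chosen to satisfy either one of the following conditions:*

**(i)** *all time constants equal 1, with self-connections allowed;*

**(ii)** *there are no self-connections and the outgoing weights of each neuron have one sign, with unequal time constants allowed.*

*For the saturating linear function, no network (1) has more than $3^N$ isolated equilibria.*

### 3.1 Intuitive interpretation of the extra states

In (2) the missing self-connection appears as the self-excitation $g\varphi(x_i)$. Suppose that the excitatory drive cancels the common inhibition $gS$. For $g>1$, each inhibitory neuron can then rest at any of the three values
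$$0,\quad \pm X,\qquad X=\sqrt{g^2-1}.$$
In isolation the value $0$ is unstable. However, the cancellation need only hold at rest. While the state is moving, the uncancelled inhibition can push the neuron back.

The feedback is common to all inhibitory neurons, so it cannot control the difference between two neurons at $0$. It can control a single such neuron. The candidates therefore correspond to the $n2^{n-1}$ edges of the $n$-dimensional cube. The saturated neurons interfere with the feedback through their total gain $(n-1)g\varphi'(X)=(n-1)/g^2$. The critical value of this quantity turns out to be $1/4$, which gives the threshold $2\sqrt n$.

### 3.2 The equilibria and their spectrum

Put $y=d\varphi(u)+I_I$ and $h=y-gS$. Regard $u$ as a function of $y\in(I_I-d,I_I+d)$. The equilibrium equations are

$$x_i-g\varphi(x_i)=h,\qquad h=H(y):=y-\frac gc\bigl(I_E+a\varphi(u)-u\bigr).\tag{3}$$

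Define
$$m_i=g\varphi'(x_i),\qquad K=\frac{cd\,\varphi'(u)}{g\tau}>0,\qquad e=K-\frac{a\varphi'(u)-1}{\tau}.$$
Then

$$H'(y)=\frac eK=1-\frac{ga}{cd}+\frac g{cd}\Bigl(1-\frac{(y-I_I)^2}{d^2}\Bigr)^{-3/2}.\tag{4}$$

Thus $H'$ takes each value at most twice, and $H$ has at most three intervals of monotonicity.

The linearized equations are
$$\delta\dot x_i=(m_i-1)\delta x_i-\sum_jm_j\delta x_j+\delta y,\qquad \delta\dot y=(K-e)\delta y-K\sum_jm_j\delta x_j.$$
Their characteristic polynomial is

$$\bigl[(\lambda+e)Z(\lambda)-K\bigr]\prod_{j=1}^n(\lambda+1-m_j),\qquad Z(\lambda)=1+\sum_{j=1}^n\frac{m_j}{\lambda+1-m_j}.\tag{5}$$

If $g\le1$, the function $x-g\varphi(x)$ is strictly increasing, so all $x_i$ coincide. Stable equilibria are isolated, and uniform finiteness proves Theorem 1(a).

Now let $g>1$. Define $x_*>0$ by $g\varphi'(x_*)=1$, and put $s_*=\varphi(x_*)$ and $h_*=gs_*-x_*$. The first equation in (3) has three distinct solutions exactly when $|h|<h_*$. We denote them by
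$$x_-(h)<-x_*<x_0(h)<x_*<x_+(h).$$
They satisfy

$$|h|\le g,\qquad |x_\pm|\le2g,\qquad 2gs_*\le x_+-x_-\le2g.\tag{6}$$

Write
$$m=g\varphi'(x_0)>1,\qquad \mu=m-1,\qquad m_\pm=g\varphi'(x_\pm)<1,\qquad\alpha_\pm=1-m_\pm.$$

Call an equilibrium *graded, in layer $k$*, if one neuron is at $x_0$, $k$ are at $x_+$, and $l=n-1-k$ are at $x_-$. Its orbit under permutations has

$$n\binom{n-1}{k}\le C\sqrt n\,2^n\tag{7}$$

elements. Call the layer *central* if $|k-l|\le n^{2/3}$.

**Lemma 1.** *Each layer contains at most $C$ stable orbits. All but at most $C2^n$ stable equilibria are graded and central.*

*Proof.* Two neurons at $x_0$ give the eigenvalue $\mu>0$. So a stable equilibrium that is not graded has at most two distinct inhibitory potentials. For each division of the neurons into at most three clusters, uniform finiteness bounds the number of isolated equilibria by $C$. This proves the first assertion. It also bounds the number of non-graded stable equilibria by $C2^n$. By Hoeffding's inequality, the non-central layers contribute at most $Cn2^n\exp(-n^{1/3}/2)=O(2^n)$. ∎

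In particular, it suffices to prove the remaining upper bounds for large $n$. In central layers we may then assume $k,l\ge n/3$.

Both lower bounds use the graded states with $h=0$. For these, $x_0=0$, $x_\pm=\pm X$, $m=g$ and $m_\pm=g^{-2}$. With
$$\alpha=1-g^{-2},\qquad\beta=(n-1)g^{-2},\qquad\mu=g-1,$$
the polynomial (5) is $(\lambda+\alpha)^{n-2}$ times

$$(\lambda+e)\bigl[(\lambda+1)(\lambda+\alpha)+\beta(\lambda-\mu)\bigr]-K(\lambda-\mu)(\lambda+\alpha).\tag{8}$$

### 3.3 Constraints imposed by stability

**Lemma 2.** *We have $\alpha_\pm\ge\mu/m$ and $\max(m_+,m_-)\ge m^{-2}$.*

*Proof.* Write $x_0=\sinh t_0$, and write either outer root as $\sinh t_1$. Put $\Sigma=(t_0+t_1)/2$ and $\Delta=(t_1-t_0)/2$. Since $\varphi(\sinh t)=\tanh t$, subtracting the two equations for the roots gives
$$g=\cosh t_0\cosh t_1\frac{\cosh\Sigma}{\cosh\Delta}.$$
Now use $\varphi'(\sinh t)=\cosh^{-3}t$ and $\cosh t_0\cosh t_1=\cosh^2\Sigma+\sinh^2\Delta$. We obtain
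$$mm_\pm=\frac{\cosh^2\Sigma}{\cosh t_0\cosh t_1\cosh^2\Delta}\le1,\qquad (m^2m_\pm)^{1/3}=1+\tanh t_0\tanh\Delta.$$
The first relation gives $\alpha_\pm\ge1-1/m$. The two outer roots give opposite signs of $\Delta$, so the second expression is at least 1 for one of them. ∎

At a graded equilibrium with $k,l\ge1$, set
$$\beta_+=km_+,\qquad\beta_-=lm_-,\qquad\beta=\beta_++\beta_-,\qquad B(\lambda)=\frac{\beta_+}{\lambda+\alpha_+}+\frac{\beta_-}{\lambda+\alpha_-}.$$
Then $Z(\lambda)=B(\lambda)+(\lambda+1)/(\lambda-\mu)$, and (5) has the monic quartic factor

$$P(\lambda)=(\lambda+e)(\lambda+1)(\lambda+\alpha_+)(\lambda+\alpha_-)+(\mu-\lambda)Q(\lambda),\tag{9}$$

where
$$Q(\lambda)=(\lambda+\alpha_+)(\lambda+\alpha_-)\bigl[K-(\lambda+e)B(\lambda)\bigr]=Q_2\lambda^2+Q_1\lambda+Q_0,\qquad Q_2=K-\beta.$$

If the equilibrium is stable, $P$ is Hurwitz and has positive coefficients. In particular $P(\mu)>0$, so $\mu+e>0$. Define

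$$R=\frac{P(0)}{m\,e\,\alpha_+\alpha_-}=\frac\mu m\Bigl(\frac1{H'(y)}-Z(0)\Bigr),\tag{10}$$

with $|R|=\infty$ when $e=0$. The next lemma shows that few stable orbits have bounded $R$.

**Lemma 3.** *For every $A>0$, at most $C+3A$ stable graded orbits with $k,l\ge1$ satisfy $|R|\le A$.*

*Proof.* For real $k$, put
$$Y_k(h)=h+g\bigl[k\varphi(x_+)+\varphi(x_0)+(n-1-k)\varphi(x_-)\bigr].$$
Then $\partial_kY_k=x_+-x_-$, and at an equilibrium $Y_k'(h)=Z(0)$.

On the set where $|H(y)|<h_*$, define $\kappa(y)$ by $y=Y_{\kappa(y)}(H(y))$. Graded orbits correspond bijectively to the points $y$ with $\kappa(y)\in\{0,\dots,n-1\}$. Put also $s(y)=\varphi(x_0(H(y)))$. Differentiation gives
$$\kappa'=\frac{1-H'Y_\kappa'}{x_+-x_-},\qquad s'=-\frac{mH'}{g\mu}.$$

At a stable equilibrium, $P(0)=\mu\alpha_+\alpha_-K(1-H'Y_k')>0$, so $\kappa'>0$. If moreover $|R|\le A$, then $|\kappa'|=g|R||s'|/(x_+-x_-)$. By (6), the point $y$ therefore lies in
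$$U=\Bigl\{y:\ 0<\kappa'(y)\le\frac{A}{2s_*}|s'(y)|\Bigr\}.$$

These sets form a semialgebraic family, so $U$ has at most $C$ components. On each component, $\kappa$ is an integer at no more than $1+\int\kappa'$ points. Finally, $s$ is a monotone function of $H(y)$ with values in $(-s_*,s_*)$, and $H$ has at most three monotone pieces. Hence $\int|s'|\le6s_*$ and $\int_U\kappa'\le3A$. ∎

For the remaining orbits, stability is very restrictive.

**Lemma 4.** *There are absolute constants $A_0,n_0$ such that, for $n\ge n_0$, every stable central graded equilibrium with $|R|>A_0$ satisfies*
$$\mu\ge\max\Bigl(1,\frac{\sqrt n}C\Bigr),\qquad \beta\le B(0)\le C,\qquad K\le C,\qquad |e|\le\frac C{|R|},\qquad |H'(y)|\le\frac2{|R|}.$$

*Proof.* We first show that $\mu B(0)/m=O(1)$, in two cases.

*Case $\mu\le1$.* Lemma 2 gives $\alpha_\pm\ge\mu/2$. For $0\le\lambda\le\mu$ we have $0<P(\lambda)\le P(\mu)$. Dividing by $(\lambda+\alpha_+)(\lambda+\alpha_-)$ gives

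$$0<(\lambda+e)(\lambda+1)+(\mu-\lambda)\bigl[K-(\lambda+e)B(\lambda)\bigr]\le9m(\mu+e).\tag{11}$$

At $\lambda=0$ this yields $|R|\le9(1+\mu/|e|)$. Taking $A_0\ge81$, we obtain $|e|<\mu/8$.

It now follows from (11) that $K-(\lambda+e)B(\lambda)=O(1)$ at $\lambda=0$ and at $\lambda=\mu/2$. Subtract the two estimates and use $B(\mu/2)\ge B(0)/2$:
$$C\ge(\mu/2+e)B(\mu/2)-eB(0)\ge\Bigl(\frac3{16}-\frac18\Bigr)\mu B(0).$$

*Case $\mu\ge1$.* Now $1/2\le\alpha_\pm<1$. Write $P=\lambda^4+P_1\lambda^3+\dots+P_4$, and let $\sigma_1,\dots,\sigma_4$ be the corresponding coefficients of the first term in (9). Then

$$\begin{aligned}P_1&=\sigma_1-Q_2,& P_2&=\sigma_2+\mu Q_2-Q_1,\\ P_3&=\sigma_3+\mu Q_1-Q_0,& P_4&=\sigma_4+\mu Q_0.\end{aligned}\tag{12}$$

The inequality $P_1>0$ gives $K<\beta+e+3$. If $e\ge1$, then $K/e-B(0)<4$, and so $0<R<4$. Hence $e<1$. Also
$$\mu^4<P(\mu)\le(\mu+e)(\mu+1)^3,$$
which gives $e>-3$. Thus all the $\sigma_j$ are bounded.

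Positivity of $P_4$, $P_3$ and $P_2$ gives, successively, $Q_0,Q_1,Q_2\ge-C/\mu$. Positivity of $P_1$ gives $Q_2\le C$. Therefore $Q_2=O(1)$, $P_1=O(1)$ and $P_2=O(\mu)$.

A direct calculation gives
$$Q(-\alpha_+)Q(-\alpha_-)Q(-e)=-K\beta_+\beta_-(e-\alpha_+)^2(e-\alpha_-)^2(\alpha_+-\alpha_-)^2\le0.$$
At each of these three points, $P$ has the sign of $Q$. All three exceed $-1$, and $P>0$ on $[0,\infty)$. So $P$ has a real root $-\rho$ with $0<\rho<1$, and
$$P=(\lambda+\rho)(\lambda^3+b_1\lambda^2+b_2\lambda+b_3).$$
The cubic is Hurwitz, so $b_j>0$ and $b_3<b_1b_2$. Since $b_1\le P_1$ and $b_2\le P_2$, we get $P_4=\rho b_3=O(\mu)$.

By (10), $|e|\le C/|R|$. For large $A_0$ this gives $|e|\le1/4$. Also $P_3=b_3+\rho b_2=O(\mu)$, so (12) shows that $Q_0$ and $Q_1$ are bounded. Hence
$$K/16\le K(\alpha_+-e)(\alpha_--e)=Q(-e)=O(1).$$
It follows that $\beta=K-Q_2=O(1)$ and $B(0)\le2\beta=O(1)$.

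*Conclusion.* By Lemma 2 and $k,l\ge n/3$,
$$C\ge\frac\mu mB(0)\ge\frac\mu m\cdot\frac{n}{3(m^2-1)}=\frac n{3m(m+1)}.$$
For large $n$ this gives $\mu\ge\sqrt n/C\ge1$, so all the estimates of the second case apply. In particular $|Z(0)|\le B(0)+1\le C$. After enlarging $A_0$, equation (10) gives $|H'(y)|\le2/|R|$. ∎

### 3.4 Intermediate-gain regime ($1<g\le(2-\varepsilon)\sqrt n$)

*Proof of the lower bound in Theorem 1(b).* Fix a layer $k$ and put $S_k=(k-l)X/g$. Choose
$$\tau=c=1,\qquad a=\frac n{g^2},\qquad d=\frac{n-1}g,\qquad I_E=S_k,\qquad I_I=gS_k.$$
Every arrangement of $k$ potentials $X$, one potential $0$ and $l$ potentials $-X$ is an equilibrium with $u=0$. At these equilibria $K=\beta$ and $e=\alpha$, so (8) equals $(\lambda+1)(\lambda+\alpha)^2$. They are all stable. Take $k=\lfloor(n-1)/2\rfloor$. ∎

*Proof of the upper bound in Theorem 1(b).* We claim that there are $A_\varepsilon$ and $n_\varepsilon$ such that, for $n\ge n_\varepsilon$ and $g\le(2-\varepsilon)\sqrt n$, every stable central graded equilibrium has $|R|\le A_\varepsilon$. Lemmas 1 and 3, together with (7), then give the bound.

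If the claim fails, there is a sequence of such equilibria with $n\to\infty$ and $|R|\to\infty$. By Lemmas 2 and 4,
$$\mu\to\infty,\qquad e\to0,\qquad\alpha_\pm\to1.$$
Along a subsequence, $\beta\to\bar\beta$ and $K\to\bar\beta+w$ for some finite $\bar\beta$ and $w$. Thus
$$Q(\lambda)\to(\lambda+1)(w\lambda+w+\bar\beta).$$
By (12),
$$P_1\to3-w,\qquad P_2/\mu\to w,\qquad P_3/\mu\to2w+\bar\beta.$$
The Routh–Hurwitz inequality $P_1P_2>P_3$ now gives

$$\bar\beta\le w(1-w)\le\tfrac14.\tag{13}$$

On the other hand, $g\ge m\to\infty$, so eventually $|x_\pm|>x_*>1/2$. The function $\varphi'$ is even, and it is convex and decreasing on $[1/2,\infty)$. By (6), $m_++m_-\ge2g\varphi'(g)$. Since the layers are central,
$$\beta\ge2\min(k,l)\,g\varphi'(g)=(1+o(1))\frac n{g^2}.$$
Hence $\bar\beta\ge(2-\varepsilon)^{-2}>1/4$, which contradicts (13). ∎

### 3.5 High-gain regime ($g\ge2\sqrt{n-1}$)

*Proof of the lower bound in Theorem 1(c).* Here $\beta=(n-1)/g^2\le1/4$. Put $K_0=\beta+1/2\le3/4$ and choose
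$$a=2,\qquad c=\eta g,\qquad d=1/\eta,\qquad\tau=1/K_0,\qquad I_E=I_I=0.$$
In the variable $z=u/\eta$, system (2) converges in $C^1$ on bounded sets, as $\eta\to0$, to

$$\dot z=K_0(z-gS),\qquad\dot x_i=-x_i+g\varphi(x_i)+(z-gS).\tag{14}$$

Every $x\in\{0,\pm X\}^n$ gives an equilibrium of (14), with $z=gS$. Exactly $n2^{n-1}$ of these vectors have a single zero coordinate. For each of them, (8) applies with $K=K_0$ and $e=0$, and becomes
$$\lambda^3+\Bigl(\alpha+\frac12\Bigr)\lambda^2+\Bigl(\frac\mu2+\alpha(1-K_0)\Bigr)\lambda+K_0\mu\alpha.$$
Its coefficients are positive. Since $\alpha<1$,
$$\Bigl(\alpha+\frac12\Bigr)\frac\mu2>\frac34\mu\alpha\ge K_0\mu\alpha,$$
so the cubic is Hurwitz. All $n2^{n-1}$ equilibria persist and remain stable for small $\eta>0$. ∎

*Proof of the upper bound in Theorem 1(c), and of (d).* Let $g>1$ be arbitrary and let $n\ge n_0$. Call a stable central graded orbit *regular* if $|R|>A$, where the absolute constant $A\ge\max(A_0,2)$ is fixed below. By Lemmas 1 and 3 and (7), all other stable equilibria number $O(\sqrt n\,2^n)$.

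On a regular orbit $|H'|<1$ by Lemma 4. Therefore $a\varphi'(u)-1=\tau K(1-H')>0$, which proves (d).

Next we locate the regular orbits. By (6),
$$1-|\varphi(x_\pm)|\le\frac1{1+x_\pm^2}=\varphi'(x_\pm)\sqrt{1+x_\pm^2}\le3m_\pm.$$
Thus $|S-(k-l)|\le1+3\beta$. Lemma 4 then gives

$$|y-g(k-l)|\le g(2+3\beta)\le C_1g.\tag{15}$$

Suppose that a layer contains two regular orbits, with coordinates $(y_1,h_1)$ and $(y_2,h_2)$, where $y_1\ne y_2$. The functions $m_\pm(h)$ are monotone, and $m(h)$ first increases and then decreases. Between $h_1$ and $h_2$, therefore, $B(0)$ is at most the sum of its two endpoint values, and $\mu\ge1$. On this interval,
$$|Y_k'|=|B(0)-1/\mu|\le C_2.$$
The constants $C_1$ and $C_2$ do not depend on $A$. We obtain
$$|y_1-y_2|\le C_2|h_1-h_2|=C_2|H(y_1)-H(y_2)|.$$
So $|H'|\ge1/C_2$ somewhere between $y_1$ and $y_2$.

Fix $A>2C_2$. Then $|H'(y_1)|<1/C_2$, and there is a point $\bar y$ between $y_1$ and $y_2$ with $|H'(\bar y)|=1/C_2$. By (4), at most four such points exist in the whole domain. The point $\bar y$ also satisfies $|\bar y-g(k-l)|\le C_1g$, so each of them serves at most $C_1+1$ layers.

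Consequently only $O(1)$ layers contain more than one regular orbit, and by Lemma 1 each of these contains $O(1)$ orbits. The total number of stable equilibria is at most
$$\sum_{k=0}^{n-1}n\binom{n-1}k+O(\sqrt n\,2^n)=n2^{n-1}+O(\sqrt n\,2^n).\qquad∎$$

### 3.6 The case with heterogeneous weights

In (14), one filter holds one neuron at the middle of its sigmoid. To prove Theorem 2 we use $r$ filters, and reuse them on many time scales.

**The equilibria.** Fix integers $r,\nu\ge1$. Let $V$ be a $3r\times r$ matrix all of whose $r\times r$ minors are nonzero, for example a Vandermonde matrix with distinct nodes. For $x_1,\dots,x_\nu\in\mathbb R^{3r}$ and $z\in\mathbb R^r$, consider

$$\begin{aligned}\dot x_b&=-x_b+G\omega_b\bigl(\varphi(x_b)+\gamma_bVw\bigr),\qquad b=1,\dots,\nu,\\ \dot z&=G\omega_{\nu+1}\gamma_{\nu+1}w,\qquad w=z+\sum_{b=1}^\nu V^T\varphi(x_b).\end{aligned}\tag{16}$$

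The function $\varphi$ acts coordinatewise. We choose the real numbers $\gamma_b$ first, then the $\omega_b>0$, and then $G$.

For large $G$, the intermediate value theorem gives $X_b\in[G\omega_b/2,G\omega_b]$ with $X_b=G\omega_b\varphi(X_b)$. Admissibility gives $G\varphi'(X_b)\to0$ as $G\to\infty$.

Every choice of $x_b\in\{0,\pm X_b\}^{3r}$ defines an equilibrium, with $z$ determined by $w=0$. We retain the choices that have exactly $r$ zeros in each block. Their number is

$$\left[\binom{3r}r4^r\right]^\nu\ge\frac{3^{3r\nu}}{(3r+1)^\nu},\tag{17}$$

because $\binom{3r}r4^r$ is the largest term in the binomial expansion of $(1+2)^{3r}$.

**The unsaturated coordinates.** Call $z$ and the zero coordinates of the $x_b$ *active*. Let $V_b$ consist of the rows of $V$ at the zeros of $x_b$. It is an invertible $r\times r$ matrix, with finitely many possible values.

On the active coordinates, consider the linear map
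$$\mathcal A(\xi_1,\dots,\xi_\nu,\zeta)=(\xi_1+\gamma_1V_1v,\ \dots,\ \xi_\nu+\gamma_\nu V_\nu v,\ \gamma_{\nu+1}v),\qquad v=\zeta+\sum_bV_b^T\xi_b.$$
Put $T_0=\mathrm{Id}$ and $T_b=T_{b-1}+\gamma_bV_b^TV_b$. Eliminating the first $b-1$ blocks, by $\xi_j=-\gamma_jV_jv$, gives
$$T_{b-1}v=\zeta+\sum_{j\ge b}V_j^T\xi_j.$$
The successive block pivots of $\mathcal A$ are therefore

$$\mathrm{Id}+\gamma_bV_bT_{b-1}^{-1}V_b^T\quad(1\le b\le\nu),\qquad\gamma_{\nu+1}T_\nu^{-1}.\tag{18}$$

Suppose that $(-1)^{b-1}T_{b-1}$ is positive definite for every retained pattern, as it is for $b=1$. Choose $\gamma_b$ with sign $(-1)^b$ and sufficiently large modulus. Since the $V_b$ are invertible and there are finitely many patterns, the $b$th pivot is negative definite and $(-1)^bT_b$ is positive definite, for every pattern. Finally take $\gamma_{\nu+1}=(-1)^{\nu+1}$. All the pivots (18) are now negative definite.

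Let $\Omega$ multiply the $b$th block by $\omega_b$. Apply the two-time-scale fact successively, choosing $1=\omega_1\gg\omega_2\gg\dots\gg\omega_{\nu+1}>0$. This makes $\Omega\mathcal A$ Hurwitz for all retained patterns simultaneously.

**The full Jacobian.** List the active coordinates first. The Jacobian of (16) has the form
$$\mathcal J=\begin{pmatrix}G\Omega\mathcal A-\Pi& M_{12}\,GD\\ GM_{21}&-\mathrm{Id}+M_{22}\,GD\end{pmatrix}.$$
Here $\Pi$ projects onto the active $x$-coordinates, the matrices $M_{ij}$ do not depend on $G$, and $D$ is diagonal with entries $\varphi'(X_b)$. In particular $GD\to0$.

Since $\Omega\mathcal A$ is Hurwitz, the matrix
$$G(\lambda+\Pi-G\Omega\mathcal A)^{-1}=(\lambda/G+\Pi/G-\Omega\mathcal A)^{-1}$$
exists and is bounded, uniformly for $\operatorname{Re}\lambda\ge0$ and large $G$. The Schur complement of the active block in $\lambda-\mathcal J$ is therefore $(\lambda+1)\mathrm{Id}+o(1)$, uniformly in that half-plane. It is invertible there, so $\mathcal J$ is Hurwitz for large $G$. Fix one such $G$ for all retained patterns.

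**Condition (i).** Replace $z$ by $r$ neurons with potentials $u=\eta z$, governed by
$$\dot u=-u+\varphi(u)+\eta G\omega_{\nu+1}\gamma_{\nu+1}w,\qquad w=\frac{\varphi(u)}\eta+\sum_bV^T\varphi(x_b),$$
and use this $w$ in the equations for the $x_b$. The result is a network (1) with unit time constants and zero inputs. In the variables $(x,z)$ it converges to (16) as $\eta\to0$. So the equilibria counted in (17) persist and remain stable for small $\eta$.

**Condition (ii).** Let $\mathbf x$ be the state of the network just constructed. Its weight matrix is $W=\operatorname{diag}(\mathbf g)+W_0$, where $\mathbf g$ has positive entries and $\operatorname{rank}W_0\le r$. Put
$$W_1=\operatorname{diag}(\mathbf g)-\mathbf g\mathbf 1^T.$$
This matrix has zero diagonal and negative off-diagonal entries. As in the homogeneous circuit, the missing self-inhibition supplies the self-excitation.

The difference $W-W_1$ has rank at most $r+1$. Split both factors of a rank factorization into positive and negative parts. This gives
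$$W-W_1=F_1E_1-F_2E_2,$$
where all four matrices are entrywise nonnegative and each $E_j$ has at most $2(r+1)$ rows. Consider
$$\dot{\mathbf x}=-\mathbf x+W_1\varphi(\mathbf x)-F_1v_1+F_2v_2,\qquad\theta\dot v_j=-v_j-E_j\varphi(\mathbf x).$$
Eliminating the $v_j$ at equilibrium recovers the previous network. By the two-time-scale fact, all retained equilibria are stable for small $\theta>0$.

In the first equation, now replace $v_j$ by $\varphi(\eta'v_j)/\eta'$ with $\eta'>0$ small, and regard $\eta'v_j$ as the potentials of new neurons. The stable equilibria persist. No neuron has a self-connection. The neurons representing $v_2$ are excitatory, and all others are inhibitory.

**The count.** Both constructions use at most $3r\nu+5r+4$ neurons. For large $N$ take
$$r=\bigl\lceil\sqrt{N\log N}\,\bigr\rceil,\qquad\nu=\Bigl\lfloor\frac{N-5r-4}{3r}\Bigr\rfloor,$$
and leave any remaining neurons uncoupled. Then $3r\nu\ge N-8r-4$ and $\nu\log(3r+1)=O(\sqrt{N\log N})$, so (17) gives the stated bound. Small $N$ is covered by enlarging $C$.

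Finally, for the saturating linear function the vector field is affine on each of $3^N$ closed boxes that cover $\mathbb R^N$. The equilibria in one box form a convex set, so each box contains at most one isolated equilibrium. This completes the proof of Theorem 2. ∎

## 4 Discussion

Theorem 1 measures the finite-size effect found in [1]. The two mean-field equations have a number of stable equilibria that is bounded independently of the network size. The finite circuit can have of order $\sqrt n\,2^n$ as soon as $g>1$. Near $g=2\sqrt n$ its capacity rises by a further factor of order $\sqrt n$, and stronger inhibition does not improve the leading term. With fixed single-neuron parameters and a fixed fraction of inhibitory neurons, the two transitions occur at $|J_{II}|$ of order $N$ and of order $N^{3/2}$.

The excess over binary storage appears in small circuits. With two excitatory neurons, nine inhibitory neurons and $g\ge4\sqrt2$, the construction of SubSec. 3.5 gives 2304 stable equilibria. The whole network has only $2^{11}=2048$ binary patterns.

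These are counts of labelled states. The $n2^{n-1}$ equilibria of SubSec. 3.5 form $n$ orbits under permutations. All the stable equilibria constructed here survive sufficiently small changes of the parameters, including heterogeneous ones. We have not estimated that tolerance or the sizes of the basins, and the weights in Theorem 2 span many scales.

Three questions remain open. The first is the width of the transition at $2\sqrt n$. The second is the true size of the error term in Theorem 1(c). The third is the optimal exponential rate for smooth sigmoids with arbitrary weights, for which Theorem 2 gives only a lower bound.

## References

1. D. Fasoli, A. Cattani, S. Panzeri. The complexity of dynamics in small neural circuits. arXiv:1506.08995; *PLoS Comput. Biol.* 12 (2016).
2. A. K. Barreiro, J. N. Kutz, E. Shlizerman. Symmetries constrain dynamics in a family of balanced neural networks. *J. Math. Neurosci.* 7 (2017); arXiv:1602.05092.
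3. R. Parker, A. K. Barreiro. Bifurcations of a neural network model with symmetry. arXiv:2201.02713 (2022).
4. M. Salman, C. Bick, K. Krischer. Bifurcations of clusters and collective oscillations in networks of bistable units. arXiv:2110.15004 (2021).
5. E. Majani, R. Erlanson, Y. Abu-Mostafa. On the K-winners-take-all network. *Advances in Neural Information Processing Systems* 1 (1989).
6. C.-Y. Cheng, K.-H. Lin, C.-W. Shih. Multistability in recurrent neural networks. *SIAM J. Appl. Math.* 66 (2006), 1301–1320.
7. M. A. Hassouneh, H.-C. Lee, E. H. Abed. Washout filters in feedback control: benefits, limitations and extensions. *Proc. American Control Conference* (2004).
8. K. Pyragas, V. Pyragas, I. Z. Kiss, J. L. Hudson. Stabilizing and tracking unknown steady states of dynamical systems. *Phys. Rev. Lett.* 89 (2002), 244103.
9. M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54 (1958), 417–425.
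10. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
11. P. Kokotović, H. K. Khalil, J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design.* Academic Press, 1986.
12. M. V. Tsodyks, W. E. Skaggs, T. J. Sejnowski, B. L. McNaughton. Paradoxical effects of external modulation of inhibitory interneurons. *J. Neurosci.* 17 (1997), 4382–4388.
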